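# STRONG UNIVERSAL CONSISTENCY OF REGRESSION ESTIMATES WITH REGULAR KERNELS: A LOGARITHMIC THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Nadaraya-Watson regression estimate with denominator truncated below at a fixed $\delta>0$ and with a kernel $K$ that is regular in the sense of Devroye and Krzyżak. Walk (2005) proved its strong universal consistency for smooth, radially nonincreasing kernels. We show that his theorem fails for general regular kernels and determine how far it extends. For bandwidths $n^{-\gamma}$, $0<\gamma d<1$, strong universal consistency holds if and only if $K(x)=O(1/\log\|x\|)$. Among bandwidths with $h_n\to0$, $nh_n^d\to\infty$, we obtain an exact criterion for those that vary by a bounded factor between $N$ and $2N$, and we characterize those that serve all regular kernels. For the $L_1$ error, Lipschitz kernels and bandwidths $n^{-\gamma}$, a strictly stronger integral condition is necessary and sufficient.

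*Key words and phrases:* Nonparametric regression estimation, regular kernel, strong universal consistency, counterexample, covering, chaining, Hardy's inequality.

## 1. Introduction

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed (i.i.d.) in $\mathbb R^d\times\mathbb R$. Write $\mu$ for the distribution of $X$ and $m(x):=E(Y\mid X=x)$ for the regression function. Estimates $m_n$ based on the first $n$ observations are *strongly universally consistent* if

$$\int|m_n(x)-m(x)|^2\mu(dx)\to0\quad\text{almost surely (a.s.)}\tag{1.1}$$

whenever $EY^2<\infty$. They are *weakly universally consistent* if the expectation of this integral tends to zero whenever $EY^2<\infty$. For nearest neighbor estimates these properties go back to Stone (1977) and Devroye *et al.* (1994); see Györfi *et al.* (2002) for the general theory.

We study the estimate of Nadaraya (1964) and Watson (1964) in the form used by Spiegelman and Sacks (1980) and Walk (2005),

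$$m_n(x):=\frac{\sum_{i=1}^nY_iK_{h_n}(x-X_i)}{D_n(x)},\qquad D_n(x):=\max\Big\{\delta,\sum_{i=1}^nK_{h_n}(x-X_i)\Big\},\tag{1.2}$$

with $K_h:=K(\cdot/h)$ and fixed $\delta\in(0,1]$. Let $K$ be regular (Definition 2.1), $h_n\to0$ and $nh_n^d\to\infty$. Then (1.1) holds for bounded $Y$, by the work of Devroye and Krzyżak (1989). Weak universal consistency also holds, as noted by Walk (2005); for compactly supported kernels see Devroye and Wagner (1980) and Spiegelman and Sacks (1980).

The almost sure results for unbounded $Y$ need more. Lin (1995) treated the $L_1$ error under a moment of order greater than one. Walk (2002) proved strong universal consistency for the naive kernel and special, piecewise constant bandwidths. Walk (2005) proved it for smooth, radially nonincreasing kernels and bandwidths with

$$h_n\downarrow0,\qquad nh_n^d\to\infty,\qquad h_n-h_{n+1}=O(h_n/n).\tag{1.3}$$

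Hansmann *et al.* (2019) gave further sufficient conditions. We know of no earlier necessary and sufficient condition on the kernel. A gap between bounded and unbounded responses was recently found by Györfi *et al.* (2026), but it concerns nearest neighbor estimates in metric spaces and convergence in the mean.

The proof in Walk (2005) first establishes Cesàro summability, for which regularity of $K$ is enough. Smoothness and the last condition in (1.3) enter only in a subsequent Tauberian step. One might therefore expect the theorem to hold for every regular kernel. We show that it does not: **for each sequence satisfying (1.3) there is an even, infinitely differentiable regular kernel for which (1.1) fails with a noiseless, square integrable response.**

We also determine the kernels for which the theorem is true. For $h_n=n^{-\gamma}$, $0<\gamma d<1$, a regular kernel gives strong universal consistency if and only if

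$$K(x)=O(1/\log\|x\|)\qquad(\|x\|\to\infty).\tag{1.4}$$

Neither smoothness nor monotonicity matters. In particular the naive and Epanechnikov kernels, about which Walk (2005) asked, satisfy the criterion.

The usual route to (1.1), due to Györfi (1991), is to verify

$$\limsup\int|m_n(x)|\mu(dx)\le cE|Y|\quad\text{a.s. for all integrable }Y.\tag{1.5}$$

This route cannot reach (1.4), since (1.5) fails for some kernels satisfying (1.4) (Theorem 2.3). We use instead a version of the covering lemma of Devroye and Krzyżak (1989) for the random denominator $D_n$, valid outside a small exceptional set (Lemma 3.3). It is applied to each dyadic level of $K$, with the bandwidths discretized at a resolution depending on the level, as in chaining (Dudley (1967)). Hardy's inequality then controls the exceptional sets. The use of geometric blocks of sample sizes follows Etemadi (1981) and Hansmann *et al.* (2019).

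In the counterexamples, a distant bump of $K$ sweeps over many atoms of $\mu$ as the bandwidth changes. One of these atoms has been missed by the sample, and there the estimate is dominated by a few large responses observed elsewhere.

The results are stated in Section 2 and proved in Section 3.

## 2. Results

Let $I$ denote an indicator function and $S_{x,r}$ the closed Euclidean ball with center $x$ and radius $r$.

**DEFINITION 2.1.** (Devroye and Krzyżak (1989)) A Borel function $K$ on $\mathbb R^d$ is a *regular kernel* if $bI_{S_{0,r}}\le K\le1$ and $\int\sup_{u\in S_{x,r}}K(u)\,dx<\infty$ for some $b,r>0$.

Set $B_N:=\{N,\dots,2N-1\}$ for $N\ge2$. The bandwidths are deterministic and always satisfy

$$0<h_n\to0,\qquad nh_n^d\to\infty.\tag{2.1}$$

Where stated, we also assume

$$\Lambda:=\sup_N\max_{n,n'\in B_N}h_n/h_{n'}<\infty.\tag{2.2}$$

Both conditions follow from (1.3).

**DEFINITION 2.2.** Let $V_N$ be the number of distinct values of $h_n$, $n\in B_N$. For $s\ge0$ let $M_N(s)$ be the largest number of these values whose logarithms have mutual distances at least $1/(1+s)$. Set

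$$\Gamma_N:=\sup_{x\in\mathbb R^d}K(x)\log M_N(\|x\|).$$

**DEFINITION 2.3.** For $1\le p<\infty$ and $0\le\alpha\le1$ let $\Phi(y):=y^p\log^\alpha(e+y)$, $y\ge0$. The sequence (1.2) is *$(p,\alpha)$-consistent* if $\int|m_n-m|^pd\mu\to0$ a.s. whenever $E\Phi(|Y|)<\infty$. It is *$(p,\alpha)$-divergent* if there is a pair $(X,Y)$ with discrete $X$, $Y=m(X)\ge0$ and $E\Phi(Y)<\infty$ such that

$$\limsup_{n\to\infty}\int_{\{m=0\}}m_n^p\,d\mu=\infty\quad\text{a.s.}$$

Thus strong universal consistency is $(2,0)$-consistency, and divergence excludes consistency. The vectors $X$ in our examples are unbounded.

**THEOREM 2.1.** *Let $K$ be regular, assume* (2.1) *and* (2.2), *and let $1<p<\infty$, $0\le\alpha\le1$. If $\Gamma_N=O(\log^\alpha N)$, then $(m_n)$ is $(p,\alpha)$-consistent. Otherwise it is $(p,\alpha)$-divergent. In particular, $(m_n)$ is strongly universally consistent if and only if $\sup_N\Gamma_N<\infty$.*

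Under (2.2) we have

$$M_N(s)\le1+(1+s)\log\Lambda,\tag{2.3}$$

so (1.4) is sufficient for all these bandwidths. A regular kernel satisfies (1.4) if it has compact support or is radially nonincreasing. For power bandwidths, the tail of $K$ and the moments of $Y$ can be traded exactly.

**COROLLARY 2.1.** *Let $K$ be regular, $h_n=n^{-\gamma}$ with $0<\gamma d<1$, and $1<p<\infty$, $0\le\alpha\le1$. Then $(m_n)$ is $(p,\alpha)$-consistent if and only if*

$$K(x)=O\big((\log\|x\|)^{\alpha-1}\big)\qquad(\|x\|\to\infty).$$

The next theorem identifies the bandwidths that serve all regular kernels. It does not require (2.2).

**THEOREM 2.2.** *Assume* (2.1) *and let $1\le p<\infty$.*

a) *If $\sup_NV_N<\infty$, then $(m_n)$ is $(p,0)$-consistent for every regular kernel.*

b) *If $\sup_NV_N=\infty$, then $(m_n)$ is $(p,0)$-divergent for some even, infinitely differentiable regular kernel.*

c) *In either case $(m_n)$ is $(p,1)$-consistent for every regular kernel.*

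Every sequence satisfying (1.3) falls under b). Otherwise $\log h_n$ would decrease by only $O(2^{-j})$ between $n=2^j$ and $n=2^{j+1}$, contradicting $h_n\to0$.

For $p=1$ the threshold is different. Set $K^*(s):=\sup_{\|x\|\ge s}K(x)$.

**THEOREM 2.3.** *Let $K$ be regular and $h_n=n^{-\gamma}$ with $0<\gamma d<1$. If*

$$\int_1^\infty\frac{K^*(s)}s\,ds<\infty,\tag{2.4}$$

*then $(m_n)$ is $(1,0)$-consistent. If* (2.4) *fails and $K$ is Lipschitz continuous, then $(m_n)$ is $(1,0)$-divergent, and so* (1.5) *fails for every $c$.*

For an example, fix an even $C^\infty$ function $\varphi$ with $I_{S_{0,1/2}}\le\varphi\le I_{S_{0,1}}$ and a unit vector $e_1$. For $0<\theta<1$ and numbers $R_0=0$, $R_v>R_{v-1}+2$, the kernel

$$K(x)=\varphi(x)+\sum_{v=1}^\infty\theta^v\big[\varphi(x-R_ve_1)+\varphi(x+R_ve_1)\big]\tag{2.5}$$

is regular, even, Lipschitz continuous and $C^\infty$. Take $R_v=\exp(4^v)$ for $v\ge1$ and $h_n=n^{-\gamma}$. Then strong universal consistency holds exactly for $\theta\le1/4$, and $(1,0)$-consistency exactly for $\theta<1/4$.

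## 3. Proofs

Lemmas 3.1–3.4 lead to the consistency statements, and Lemmas 3.5–3.8 to the counterexamples. The letters $C,c$ denote positive constants that may depend on $d,K,\delta,p,\alpha$ and $(h_n)$, but not on $N$ or on the distribution of $(X,Y)$.

Let $Q$ range over the cubes $u+[0,1)^d$, $u\in\mathbb Z^d$, and set $\kappa_Q:=\sup_QK$. Regularity implies

$$\rho:=\sum_Q\kappa_Q<\infty.\tag{3.1}$$

Indeed, for any points $z_Q\in Q$ the balls $S_{z_Q,r}$ have bounded overlap, and the integrand in Definition 2.1 is at least $K(z_Q)$ on $S_{z_Q,r}$. We use three consequences of (3.1):

- $K^*(s)\to0$ as $s\to\infty$.
- The sum of $K$ over a set with mutual distances at least $\eta>0$ has a bound depending only on $K$ and $\eta$.
- The integral of $K$ along any line is at most $\sqrt d\,\rho$.

The first lemma is the truncation argument of Györfi (1991), written for $L_p$.

**LEMMA 3.1.** *Let $K$ be regular and assume* (2.1). *Suppose that*

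$$\limsup\int m_n^p\,d\mu\le CE\Phi(Y)\quad\text{a.s.}\tag{3.2}$$

*for all $(X,Y)$ with $Y\ge0$ and $E\Phi(Y)<\infty$. Then $(m_n)$ is $(p,\alpha)$-consistent.*

**PROOF.** For bounded $Y$, regular $K$ and bandwidths satisfying (2.1), one has $\int|m_n-m|d\mu\to0$ a.s. This is the theorem of Devroye and Krzyżak (1989), carried over to (1.2) in Walk (2005), Lemmas 3.7 and 3.11 a). By boundedness the convergence also holds in $L_p(\mu)$. Apply this to $YI_{[|Y|\le T]}$, and apply (3.2) to $Z:=|Y|I_{[|Y|>T]}$. We obtain

$$\limsup\|m_n-m\|_{L_p(\mu)}\le(CE\Phi(Z))^{1/p}+(EZ^p)^{1/p}\quad\text{a.s.}$$

Now let $T\to\infty$ through the integers. □

To separate numerator and denominator we split the sample by parity. For $N\ge2$, let $\mathcal I$ be either the even or the odd indices below $2N$. Let $\mathcal J$ be the indices $i\le N$ of the other parity, so that $|\mathcal J|\ge N/3$. Let $\mathcal F$ be the $\sigma$-algebra generated by $(X_i,Y_i)$, $i\in\mathcal I$. We shall meet random variables $U=U_N\ge1$ with

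$$P(U>1+s\mid\mathcal F)\le2e^{-s},\qquad s\ge0.\tag{3.3}$$

**LEMMA 3.2.** *If $Y\ge0$, $E\Phi(Y)<\infty$ and each $U_N$ satisfies* (3.3), *then*

$$N^{-1}U_N^2\max_{i\in\mathcal I}\Phi(Y_i)\to0\quad\text{a.s. along }N=2^j.$$

**PROOF.** Let $\tilde U-2$ be standard exponential and independent of $Y$. Given $\mathcal F$, the variable $U_N$ is stochastically smaller than $\tilde U$. Hence the displayed quantity exceeds $\eta>0$ with probability at most $2NP(\tilde U^2\Phi(Y)>\eta N)$. This is summable along $N=2^j$ because $E\tilde U^2\Phi(Y)<\infty$. □

For $h>0$ let $\mathcal P_h$ be the grid partition of $\mathbb R^d$ into cubes of side $rh/\sqrt d$, and let $A(x)$ be the cube containing $x$. The following covering lemma is the main tool.

**LEMMA 3.3.** *Let $c_A\ge0$, $A\in\mathcal P_h$, be $\mathcal F$-measurable with $\sum_Ac_A<\infty$. There is a random set $H\subset\mathbb R^d$ such that*

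$$P(N\mu(H)>48s\mid\mathcal F)\le e^{-s},\qquad s\ge0,\tag{3.4}$$

*and, simultaneously for all $n\ge N$ with $h_n\ge h$,*

$$\int_{\mathbb R^d\setminus H}\frac{c_{A(x)}}{D_n(x)}\,\mu(dx)\le\frac CN\sum_Ac_A.\tag{3.5}$$

**PROOF.** The $X_i$, $i\in\mathcal J$, are independent of $\mathcal F$, so we may treat the $c_A$ as constants. Set $t_A:=|\mathcal J|\mu(A)$. Call $A$ *thin* if it contains fewer than $t_A/2$ of the $X_i$, $i\in\mathcal J$. For a finite family $\mathcal A$ of cubes, Chernoff's bound for the number of points in their union gives

$$P(\text{all }A\in\mathcal A\text{ are thin})\le\exp\Big(-\frac18\sum_{A\in\mathcal A}t_A\Big).\tag{3.6}$$

List the cubes with $c_A>0$ as $A_1,A_2,\dots$ in nonincreasing order of $c_A$. Let $T_l$ be the sum of $t_A$ over the thin cubes among $A_1,\dots,A_l$, with $T_0=0$. Since $T_l\le N$, there is a smallest maximizer $l_0\ge0$ of $T_l-32l$. Let $H$ be the union of the thin cubes among $A_1,\dots,A_{l_0}$.

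We have $T_{l_0}\ge32l_0$ and $N\mu(H)\le3T_{l_0}$. So $N\mu(H)>48s$ implies that, for some $l\ge1$,

$$T_l\ge\max\{32l,16s\}\ge16l+8s.$$

By (3.6) and a union bound over the subfamilies of $\{A_1,\dots,A_l\}$, this event has probability at most $\sum_{l\ge1}2^le^{-2l-s}\le e^{-s}$. This proves (3.4).

For $l>l_0$, maximality gives $T_l-T_{l_0}\le32(l-l_0)$. As $c_{A_l}$ is nonincreasing, summation by parts yields

$$\sum_{l>l_0,\ A_l\text{ thin}}t_{A_l}c_{A_l}\le32\sum_{l>l_0}c_{A_l}.$$

Since $D_n\ge\delta$ and $\mu(A)\le3t_A/N$, the thin cubes contribute at most $96(\delta N)^{-1}\sum_Ac_A$ to (3.5). On any other cube $A$ we have $D_n\ge bt_A/2$, because its diameter is at most $rh_n$. Such a cube contributes at most $6c_A/(bN)$. □

Let $Z_i:=\psi(Y_i)$, where $\psi\ge0$ is a measurable function that may depend on $N$. Set

$$F_n(x):=\sum_{i\in\mathcal I,\ i\le n}\frac{Z_iK_{h_n}(x-X_i)}{D_n(x)},\qquad S:=\sum_{i\in\mathcal I}Z_i^p,\qquad Z_*:=\max_{i\in\mathcal I}Z_i.$$

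**LEMMA 3.4.** *Let $K$ be regular. In each of the following cases there is $U\ge1$ satisfying* (3.3) *such that the stated bound holds for all $n\in B_N$.*

a) *For $p\ge1$ and arbitrary bandwidths,*
$$N\int F_n^p\,d\mu\le C\big[S+(\log V_N+U)Z_*^p\big].$$

b) *For $p>1$, under* (2.2),
$$N\int F_n^p\,d\mu\le C(1+\Gamma_N)\big[S+U^2Z_*^p\big].$$

c) *For $p=1$, under* (2.2) *and* (2.4),
$$N\int F_n\,d\mu\le C\big[S+U^2Z_*\big].$$

**PROOF.** a) For each value $g$ of $h_n$, $n\in B_N$, apply Lemma 3.3 with $h=g$ and

$$c_A:=\sum_{i\in\mathcal I}Z_i^p\sum_Q\kappa_QI_{[A\cap(X_i+gQ)\ne\emptyset]}.$$

Then $\sum_Ac_A\le C\rho S$. Call the resulting set $H_g$, and put

$$U:=1+\max_g\big(N\mu(H_g)/48-\log V_N\big)^+.$$

A union bound gives (3.3). Let $h_n=g$. The weights in $F_n$ have sum at most one. Hence $F_n\le Z_*$, and $F_n(x)^p\le c_{A(x)}/D_n(x)$ by Jensen's inequality. Use the first bound on $H_g$, and the second together with (3.5) on its complement.

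b) *Decomposition of the kernel.* For $k\ge0$ let $\mathcal Q_k$ be the finite family of cubes $Q$ with $2^{-k-1}<\kappa_Q\le2^{-k}$. Let $K^{(k)}$ equal $K$ on their union and zero elsewhere, and set $\rho_k:=\sum_{Q\in\mathcal Q_k}\kappa_Q$. Then $K=\sum_kK^{(k)}$ and $\rho=\sum_k\rho_k$. Levels with empty $\mathcal Q_k$ contribute nothing and are ignored.

For $Q\in\mathcal Q_k$ choose $z_Q\in Q$ with $K(z_Q)>2^{-k-1}$. Set

$$r_k:=\max_{Q\in\mathcal Q_k}\|z_Q\|,\qquad \ell_k:=\log M_N(r_k).$$

By the definition of $\Gamma_N$,

$$\ell_k\le2^{k+1}\Gamma_N.\tag{3.7}$$

*Discretization of the bandwidths.* Let $h:=\min_{n\in B_N}h_n$, and let $G_k$ be a set of bandwidths attaining the maximum in the definition of $M_N(r_k)$. By maximality, each $n\in B_N$ has some $g=g(n,k)\in G_k$ with $|\log(h_n/g)|<1/(1+r_k)$. Thus $|h_n-g|r_k\le\Lambda h$. If $(x-X_i)/h_n\in Q\in\mathcal Q_k$, it follows that

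$$\|x-X_i-gz_Q\|\le C_1h,\qquad C_1:=\Lambda(\sqrt d+1).$$

For $A\in\mathcal P_h$ and $g\in G_k$ define

$$c_A^{k,g}:=\sum_{i\in\mathcal I}Z_i^p\sum_{Q\in\mathcal Q_k}\kappa_QI_{[\operatorname{dist}(A,\,X_i+gz_Q)\le C_1h]}.$$

Then

$$\sum_Ac_A^{k,g}\le C\rho_kS,\qquad\sum_{i\in\mathcal I}Z_i^pK^{(k)}_{h_n}(x-X_i)\le c_{A(x)}^{k,g(n,k)}.\tag{3.8}$$

Let $H_{k,g}$ be the set given by Lemma 3.3 for these coefficients, and put

$$U:=1+\sup_k\max_{g\in G_k}\big(N\mu(H_{k,g})/48-\ell_k-k\big)^+.$$

Since $|G_k|=e^{\ell_k}$ and $\sum_ke^{-k}<2$, (3.4) implies (3.3).

Fix $n\in B_N$ and write $H_k:=H_{k,g(n,k)}$. By (3.7),

$$N\mu(H_k)\le48(\ell_k+k+U)\le96(1+\Gamma_N)\max\{2^k,U\}.\tag{3.9}$$

Define $f_k$ like $F_n$, with $K^{(k)}$ in place of $K$ in the numerator only. Then $F_n=F'+F''$, where

$$F':=\sum_kf_kI_{\mathbb R^d\setminus H_k},\qquad F'':=\sum_kf_kI_{H_k}.$$

*Outside the exceptional sets.* The weights, now indexed by $i$ and $k$, still have sum at most one. Jensen's inequality, (3.8) and (3.5) give

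$$N\int(F')^pd\mu\le C\sum_k\rho_kS\le CS.\tag{3.10}$$

Everything so far is also valid for $p=1$.

*On the exceptional sets.* The terms of $F''$ with $2^k\le U$ have sum at most $Z_*$. There are at most $2U$ of them. By (3.9), their sum vanishes outside a set of $\mu$-measure at most $C(1+\Gamma_N)U^2/N$. They therefore satisfy the bound in b).

For the other terms, let $a_k$ be the average of the $2^k$ largest of the $Z_i$, $i\in\mathcal I$, the list being extended by zeros. The weights in $\delta f_k$ are at most $2^{-k}$ and have sum at most one. Hence $f_k\le a_k/\delta$.

Hardy's inequality (Hardy *et al.* (1952), Theorem 326) states that, for $p>1$ and $y_l\ge0$,

$$\sum_{l\ge1}\Big(\frac{y_1+\dots+y_l}l\Big)^p\le\Big(\frac p{p-1}\Big)^p\sum_{l\ge1}y_l^p.$$

Apply it to the nonincreasing rearrangement of the $Z_i$. The averages are then nonincreasing in $l$, and so

$$\sum_{k\ge0}2^ka_k^p\le CS.\tag{3.11}$$

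Classify each point $x$ by the least $k$ with $2^k>U$ and $x\in H_k$. Using (3.9), we obtain

$$\begin{aligned}
N\int\Big(\sum_{2^k>U}f_kI_{H_k}\Big)^pd\mu
&\le C(1+\Gamma_N)\sum_{k\ge0}2^k\Big(\sum_{l\ge k}a_l\Big)^p\\
&=C(1+\Gamma_N)\sum_{k\ge0}\Big(\sum_{j\ge0}2^{-j/p}\,2^{(k+j)/p}a_{k+j}\Big)^p\\
&\le C(1+\Gamma_N)\Big(\sum_{j\ge0}2^{-j/p}\Big)^p\sum_{k\ge0}2^ka_k^p,
\end{aligned}$$

the last step by Minkowski's inequality. Together with (3.10) and (3.11), this proves b).

c) We keep the construction from b). Now $f_k\le\min\{Z_*,2^{-k}S/\delta\}$. Use the first inequality in (3.9). For $k>U$ bound its summand $U$ by $k$. For $k\le U$ combine that summand with $f_k\le Z_*$. This gives

$$N\int F''d\mu\le CS\sum_k2^{-k}(\ell_k+k)+CU^2Z_*.$$

By (2.3), $\ell_k\le C+\log^+r_k$. Moreover, $r_k\ge s$ implies $2^{-k}<2K^*(s)$. Therefore

$$\sum_k2^{-k}\log^+r_k=\int_1^\infty\sum_{k:\,r_k\ge s}2^{-k}\,\frac{ds}s\le4\int_1^\infty\frac{K^*(s)}s\,ds<\infty.$$

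With (3.10), the assertion follows. □

We turn to the counterexamples, which are assembled from finite pieces. For $v\in\mathbb N$, a *piece of order $v$* consists of an integer $N\ge\max\{2,v\}$, a finitely supported measure $\sigma$ on $\mathbb R^d$ and a function $f\ge0$ on its support, with the following two properties.

(i) $\sigma(\mathbb R^d)\le2^{-v}$ and $\int\Phi(f)d\sigma\le2^{-v}$.

(ii) Let $X_1,X_2,\dots$ be i.i.d. with distribution $\sigma$, the missing mass being assigned to an extra state that is omitted from all sums. Then, with probability at least $1/4$,

$$\max_{n\in B_N}\int_{\{f=0\}}\left(\frac{\sum_{i\le n}f(X_i)K_{h_n}(x-X_i)}{2+\sum_{i\le n}K_{h_n}(x-X_i)}\right)^p\sigma(dx)\ge v.\tag{3.12}$$

**LEMMA 3.5.** *If $K$ is regular and there is a piece of every order, then $(m_n)$ is $(p,\alpha)$-divergent.*

**PROOF.** Let $(N_v,\sigma_v,f_v)$ be the pieces. Choose $d_v>0$ with $2N_vK^*(d_v/\sup_nh_n)\le1$. Properties (i) and (ii) are invariant under translation. Translate the pieces successively so that the support of $\sigma_v$ has distance at least $d_v$ from the origin and from all other supports.

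Let $\mu$ be $\sum_v\sigma_v$, with the remaining mass placed at the origin. Set $m=f_v$ on the support of $\sigma_v$, $m=0$ elsewhere, and $Y=m(X)$. By (i), $E\Phi(Y)\le1$.

Let $n\in B_{N_v}$ and let $x$ lie in the support of $\sigma_v$. The observations outside this support contribute at most $1$ to the kernel sum at $x$. Since $\delta\le1$, $D_n(x)$ is at most the denominator in (3.12). As $Y\ge0$, $m_n(x)$ is at least the quotient there. Thus

$$P\Big(\max_{n\in B_{N_v}}\int_{\{m=0\}}m_n^p\,d\mu\ge v\Big)\ge\frac14\qquad\text{for all }v.$$

Hence the limit superior in Definition 2.3 is infinite with probability at least $1/4$. This event is invariant under finite permutations of the observations. By the zero-one law of Hewitt and Savage (1955), its probability is one. □

**LEMMA 3.6.** *Suppose that each of $L\ge2$ distinct states has probability $(\log L)/(8N)$. The probability that $2N$ independent draws visit all of them is at most $L^{-1/2}$.*

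**PROOF.** Write $\pi\le1/2$ for the common probability. A given state is missed with probability $(1-\pi)^{2N}\ge e^{-4N\pi}=L^{-1/2}$. These events are pairwise negatively correlated, since $1-2\pi\le(1-\pi)^2$. So the number of missed states has mean at least $L^{1/2}$ and variance at most its mean. Chebyshev's inequality gives the assertion. □

**LEMMA 3.7.** *Let $K$ be regular. Consider configurations consisting of $N\ge2$, a point $u\ne0$ and distinct values $g_1,\dots,g_L$ of $h_n$, $n\in B_N$, such that $2\le L\le\sqrt N$ and*

$$\sum_{l\ne l'}K\big((1-g_{l'}/g_l)u\big)\le\frac1{\log L},\tag{3.13}$$

*the sum being over all ordered pairs. If $K(u)\log L/\log^\alpha N\to\infty$ along a sequence of configurations, then $(m_n)$ is $(p,\alpha)$-divergent for every $p\ge1$.*

**PROOF.** Fix $v$ and write $\varepsilon:=K(u)$. Along the sequence, $L$, $N$ and $\varepsilon\log L$ tend to infinity. Let $\sigma$ have mass $16/(\varepsilon N)$ at the origin and mass $(\log L)/(8N)$ at each point $x_l:=g_lu$. Set $f(x_l):=0$ and $f(0):=y$, where

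$$y^p:=8\cdot4^p\,vN/\log L.$$

The total mass tends to zero because $L\le\sqrt N$ and eventually $1/\varepsilon\le\log L$. Once $N\ge v$, we also have

$$\int\Phi(f)d\sigma\le\frac{Cv\log^\alpha N}{\varepsilon\log L}\to0.$$

So (i) holds far enough along the sequence, where also $L\ge16$.

Each of the following events has probability at least $3/4$.

- Some $x_l$ is missed by $X_1,\dots,X_{2N}$. This follows from Lemma 3.6.
- At least $1/\varepsilon$ of $X_1,\dots,X_N$ equal $0$. Their expected number is $16/\varepsilon\ge16$, so Chernoff's bound applies.
- The sum $\sum_{l\ne l'}\sum_{i\le2N}I_{[X_i=x_{l'}]}K_{g_l}(x_l-x_{l'})$ is at most $1$. By (3.13), its expectation is at most $1/4$.

Suppose that all three occur. Take a missed point $x_l$ and $n\in B_N$ with $h_n=g_l$. Each observation at the origin has kernel weight $\varepsilon$ at $x_l$, so together these observations have weight $w\ge1$. All others together have weight at most $1$. The quotient in (3.12) at $x_l$ is therefore at least $yw/(3+w)\ge y/4$. The integral is at least $(y/4)^p(\log L)/(8N)=v$. Thus (ii) holds, and Lemma 3.5 applies. □

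For $p=1$, the effects of many bumps of $K$ can be added by choosing the bandwidth in successively finer steps.

**LEMMA 3.8.** *Let $K$ be regular and Lipschitz continuous, and let $h_n=n^{-\gamma}$ with $0<\gamma d<1$. If* (2.4) *fails, then $(m_n)$ is $(1,0)$-divergent.*

**PROOF.** *Choice of the bumps.* Let $\beta_l:=\sup\{K(x):4^l\le\log\|x\|<4^{l+1}\}$, $l\ge0$. Then

$$\infty=\int_e^\infty\frac{K^*(s)}s\,ds\le\sum_l3\cdot4^l\sum_{l'\ge l}\beta_{l'}\le4\sum_l4^l\beta_l.$$

The last series diverges over the even or over the odd $l$. Choosing near-maximizers in the corresponding shells, we obtain points $u_k$ for which $R_k:=\|u_k\|$ and $\varepsilon_k:=K(u_k)$ satisfy

$$R_{k+1}\ge R_k^4,\qquad\sum_k\varepsilon_k\log R_k=\infty.$$

The terms with $\varepsilon_k<R_k^{-1/2}$ have a finite sum, and we discard them.

Fix $v$. Take a finite segment of the remaining sequence and relabel it $u_1,\dots,u_q$. We can make both $R_1$ and $G:=\sum_{k\le q}\varepsilon_k\log R_k$ as large as we wish. All requirements on $R_1$ below depend only on $K$ and $\gamma$.

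*The measure.* Form a rooted tree of depth $q$ in which every node of depth $k-1$ has $L_k:=\lceil R_k^{1/8}\rceil$ children. For large $R_1$ we have $L_k\le R_k^{1/7}$, so there are at most $R_k^{4/21}\le R_k^{1/5}$ nodes of depth $k$.

Attach independent uniform variables $\tau_\omega$ on $[0,1]$ to the nodes other than the root. Set $s_{\rm root}:=1$. For a node $\omega$ of depth $k\ge1$ with parent $\omega^-$, set

$$s_\omega:=s_{\omega^-}+R_k^{-1/2}\tau_\omega,\qquad x_\omega:=h_{2N}s_\omega u_k.$$

For large $R_1$ all $s_\omega$ lie in $[1,2^\gamma]$. The $x_\omega$ are a.s. distinct and nonzero. Let $\sigma$ have mass $(\log L_k)/(8N)$ at each $x_\omega$ of depth $k$, and mass $2/N$ at the origin. Choose $N\ge\max\{v,R_q^2\}$ so large that the total mass is at most $2^{-v}$. Set $f(x_\omega):=0$ and $f(0):=y$, with $y$ to be fixed below.

For each leaf $\lambda$ let $n(\lambda)$ be the least $n\in B_N$ with $|h_n/h_{2N}-s_\lambda|\le2/N$. It exists because the numbers $(2N/n)^\gamma$, $N\le n\le2N$, run from $2^\gamma$ to $1$ in steps of at most $2/N$. If $\omega$ is the node of depth $k$ on the path to $\lambda$, then

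$$|h_{n(\lambda)}/h_{2N}-s_\omega|\le\frac2N+\sum_{k'>k}R_{k'}^{-1/2}\le4R_k^{-2}.$$

Hence $\|x_\omega/h_{n(\lambda)}-u_k\|\le4/R_k$. Since $K$ is Lipschitz continuous and $\varepsilon_k\ge R_k^{-1/2}$, for large $R_1$ we get

$$K_{h_{n(\lambda)}}(x_\omega)\ge\varepsilon_k/2.\tag{3.14}$$

*An unvisited path.* Generate $X_1,\dots,X_{2N}$ by drawing their states (a node, the origin or the extra state) independently of the $\tau_\omega$. There are at most $R_k^{1/20}$ nodes of depth $k-1$. By Lemma 3.6, the probability that some node has children and all of them are visited is at most

$$\sum_kR_k^{1/20}R_k^{-1/16}=\sum_kR_k^{-1/80}\le\frac14$$

for large $R_1$. Outside this event, always passing to the first unvisited child gives a path $\omega_1,\dots,\omega_q=\lambda$ of unvisited nodes. The path depends only on the states drawn.

Let $\Xi_k$ be the sum of $K_{h_{n(\lambda)}}(x_{\omega_k}-X_i)$ over those $i\le2N$ whose state is a node. On the excluded event set $\Xi_k:=0$.

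A visited node $\omega'$, of depth $k'$ say, is not on the path. Condition on the states and on all $\tau_\omega$ with $\omega\ne\omega'$. Then $x_{\omega_k}$ and $n(\lambda)$ are fixed, and $(x_{\omega_k}-x_{\omega'})/h_{n(\lambda)}$ is uniform on a segment of length at least $R_{k'}^{1/2}/2$. The mean of $K$ on this segment is at most $2\sqrt d\,\rho R_{k'}^{-1/2}$. Consequently, for large $R_1$,

$$E\Xi_k\le C\sum_{k'}R_{k'}^{1/5}(\log L_{k'})R_{k'}^{-1/2}\le\frac18\qquad(k=1,\dots,q).$$

Two applications of Markov's inequality give

$$P\Big(\sum_k\varepsilon_k(\log R_k)I_{[\Xi_k>1]}>G/2\Big)\le\frac14.$$

Finally, $X_1,\dots,X_N$ all miss the origin with probability at most $e^{-2}<1/4$.

*Conclusion.* With probability at least $1/4$, none of these three exceptional events occurs. Take $n=n(\lambda)$. If $\Xi_k\le1$, then by (3.14) the quotient in (3.12) at $x_{\omega_k}$ is at least

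$$y\,\frac{\varepsilon_k/2}{3+\varepsilon_k/2}\ge\frac{y\varepsilon_k}7.$$

Since $\log L_k\ge(\log R_k)/8$, the integral in (3.12) with $p=1$ is at least $yG/(896N)$. By Fubini's theorem, we can fix values of the $\tau_\omega$, with distinct points $x_\omega$, for which this bound holds with probability at least $1/4$.

Set $y:=896vN/G$. Then (ii) holds. Also $\int f\,d\sigma=1792v/G\le2^{-v}$ if $G$ was chosen large enough. Lemma 3.5 completes the proof. □

**PROOF OF THEOREM 2.1.** Suppose that $\Gamma_N=O(\log^\alpha N)$, and let $Y\ge0$ with $E\Phi(Y)<\infty$. For $N=2^j$ split $Y_i=Z_i'+Z_i''$, where $Z_i':=Y_iI_{[Y_i^p\le\sqrt N]}$. Since $V_N\le N$,

$$(Z_i')^p\le\Phi(Y_i),\qquad(\log V_N)(Z_i')^p\le\sqrt N\log N,\qquad(1+\Gamma_N)(Z_i'')^p\le C\Phi(Y_i).$$

For $n\in B_N$, the estimate $m_n$ is the sum of four functions $F_n$, corresponding to the two parities and the two parts of $Y_i$. Apply Lemma 3.4 a) to the $Z_i'$ and Lemma 3.4 b) to the $Z_i''$. Each of the four functions satisfies, with its own $U$,

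$$\max_{n\in B_N}\int F_n^p\,d\mu\le\frac CN\Big[\sum_{i<2N}\Phi(Y_i)+U^2\max_{i\in\mathcal I}\Phi(Y_i)+\sqrt N\log N\Big].\tag{3.15}$$

The strong law of large numbers and Lemma 3.2 give (3.2). Lemma 3.1 then gives $(p,\alpha)$-consistency.

Now suppose that $\Gamma_N/\log^\alpha N$ is unbounded. Choose a sequence of pairs $(N,u)$ such that, with $M:=M_N(\|u\|)$,

$$K(u)\log M/\log^\alpha N\to\infty.$$

Then $M\to\infty$, and by (2.3) we may assume $\|u\|\ge1$. Let $g_1,\dots,g_M$ be bandwidths as in the definition of $M_N(\|u\|)$. For fixed $l$, the points $(1-g_{l'}/g_l)u$, $l'=1,\dots,M$, have mutual distances at least

$$\frac{\|u\|}{\Lambda(1+\|u\|)}\ge\frac1{2\Lambda}.$$

By (3.1), the sum of $K$ over these points is at most $C$.

Select $L:=\lfloor M^{1/3}\rfloor$ of the $M$ bandwidths uniformly at random. For the selected ones, the sum in (3.13) has expectation at most $CM(L/M)^2\le C/L$. So for large $M$ some selection satisfies (3.13). Also $L\le\sqrt N$ and $\log L\ge c\log M$. Lemma 3.7 gives $(p,\alpha)$-divergence. □

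**PROOF OF COROLLARY 2.1.** On $B_N$, consecutive values of $\log h_n$ differ by at least $\gamma/(2N)$. Taking every $\lceil2N/(\gamma(1+s))\rceil$-th index shows that $M_N(s)\ge c\min\{N,1+s\}$. The reverse inequality, with another constant, follows from (2.3) and $M_N(s)\le N$. Thus

$$\Gamma_N=\sup_xK(x)\min\{\log N,\log(1+\|x\|)\}+O(1).$$

If $K(x)=O((\log\|x\|)^{\alpha-1})$, then $\min\{s,t\}\le s^\alpha t^{1-\alpha}$ gives $\Gamma_N=O(\log^\alpha N)$. For the converse take $N=\lceil\|x\|\rceil$. Now apply Theorem 2.1. □

**PROOF OF THEOREM 2.2.** a), c) Apply Lemma 3.4 a) with $Z_i=Y_i\ge0$. In case a), $\log V_N$ is bounded. In case c), where $\alpha=1$,

$$(\log V_N)Y_i^p\le\sqrt N\log N+C\Phi(Y_i).$$

In both cases (3.15) follows, and consistency is obtained as before.

b) Choose integers $L_v\ge2$ with $2^{-v}\log L_v\ge v$, and then $N_v$ with $V_{N_v}\ge2L_v^2$. In particular $L_v\le\sqrt{N_v}$. Among the bandwidths on $B_{N_v}$, select $L_v$ distinct values none of which is twice another. This is possible because the graph joining $g$ to $2g$ is a disjoint union of paths. The numbers $|1-g'/g|$, for distinct selected $g,g'$, form a finite set $\Theta_v\subset(0,\infty)\setminus\{1\}$.

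Choose $R_0=0$ and $R_v>R_{v-1}+2$ recursively, increasing so fast that

$$R_{v-1}+1<tR_v<R_{v+1}-1,\qquad|tR_v-R_v|>1\qquad(t\in\Theta_v,\ v\ge1).$$

Let $K$ be the kernel (2.5) with $\theta=1/2$. For $u=R_ve_1$ and the selected bandwidths, every term in (3.13) vanishes, while $K(u)\log L_v\ge v$. Lemma 3.7 with $\alpha=0$ gives the assertion. □

**PROOF OF THEOREM 2.3.** Under (2.4), Lemma 3.4 c) with $Z_i=Y_i\ge0$ gives (3.15) for $p=1$, $\alpha=0$. Consistency follows from the strong law of large numbers and Lemmas 3.2 and 3.1. The second assertion is Lemma 3.8. □

## References

Devroye, L. and Krzyżak, A. (1989). An equivalence theorem for $L_1$ convergence of the kernel regression estimate, *Journal of Statistical Planning and Inference*, **23**, 71–82.

Devroye, L. and Wagner, T. J. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation, *Annals of Statistics*, **8**, 231–239.

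Devroye, L., Györfi, L., Krzyżak, A. and Lugosi, G. (1994). On the strong universal consistency of nearest neighbor regression function estimates, *Annals of Statistics*, **22**, 1371–1385.

Dudley, R. M. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes, *Journal of Functional Analysis*, **1**, 290–330.

Etemadi, N. (1981). An elementary proof of the strong law of large numbers, *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **55**, 119–122.

Györfi, L. (1991). Universal consistencies of a regression estimate for unbounded regression functions, *Nonparametric Functional Estimation and Related Topics* (ed. G. Roussas), 329–338, Kluwer, Dordrecht.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-free Theory of Nonparametric Regression*, Springer, New York.

Györfi, L., Pestov, V. G., Walk, H. and Weiss, R. (2026). On $k$-nearest-neighbor regression in metric spaces, arXiv:2610.41896.

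Hansmann, M., Kohler, M. and Walk, H. (2019). On the strong universal consistency of local averaging regression estimates, *Annals of the Institute of Statistical Mathematics*, **71**, 1233–1263.

Hardy, G. H., Littlewood, J. E. and Pólya, G. (1952). *Inequalities*, 2nd ed., Cambridge University Press, Cambridge.

Hewitt, E. and Savage, L. J. (1955). Symmetric measures on Cartesian products, *Transactions of the American Mathematical Society*, **80**, 470–501.

Lin, Z. S. (1995). Strong consistency of regression function estimates, *Kybernetika*, **31**, 375–384.

Nadaraya, E. A. (1964). On estimating regression, *Theory of Probability and Its Applications*, **9**, 141–142.

Spiegelman, C. and Sacks, J. (1980). Consistent window estimation in nonparametric regression, *Annals of Statistics*, **8**, 240–246.

Stone, C. J. (1977). Consistent nonparametric regression, *Annals of Statistics*, **5**, 595–645.

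Walk, H. (2002). Almost sure convergence properties of Nadaraya-Watson regression estimates, *Modeling Uncertainty* (eds. M. Dror, P. L'Ecuyer and F. Szidarovszky), 201–223, Kluwer, Boston.

Walk, H. (2005). Strong universal consistency of smooth kernel regression estimates, *Annals of the Institute of Statistical Mathematics*, **57**, 665–685.

Watson, G. S. (1964). Smooth regression analysis, *Sankhyā Series A*, **26**, 359–372.
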